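# Exponential accuracy of asymptotic expansions for maximum likelihood estimator errors: the analytic case

Claude

*Autonomous unpublished manuscript*

**Abstract.** In this paper we study how accurately the bias and covariance of a maximum likelihood estimator (MLE) are described by their expansions in the inverse sample size $n$ or the inverse signal-to-noise ratio (SNR) $\rho$. We consider analytic, identifiable models on a compact parameter set, with nonsingular Fisher information. For independent, identically distributed data whose log-likelihood has an exponential moment, we bound the remainders of all orders at once, so that a suitable truncation has error $O(e^{-cn})$. For signals in Gaussian noise we give a generating function for all the coefficients. We also sum the series with error at most $\exp(-r^2\rho^2/2+o(\rho^2))$, where $r$ is the size of the smallest perturbation that makes the best fit ambiguous, degenerate or non-interior. This exponent is exact when that perturbation is unique and produces a side lobe or a cusp. For the arrival time of a known band-pass signal, the variance series diverges at every SNR. In a long enough search window, the exponent of its summation is at least $\min\{1/(2\kappa),(1-R_1)/4\}$, with equality whenever the two numbers differ. Here $\kappa$ is the kurtosis of the spectrum and $R_1$ is the highest side lobe of the autocorrelation.

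## I. Introduction

The parameters of a gravitational wave (GW) source are estimated by comparing interferometer data with a family of templates, and the best matching template gives the MLE. At large SNR its covariance approaches the inverse of the Fisher information matrix (FIM). Zanolin, Vitale and Makris [1] improved on this approximation by computing the first two orders of the bias and the covariance, for arbitrary noise and any number of parameters. For the arrival time they found that the second order is negligible when $\rho^2$ is much larger than the kurtosis of the signal spectrum. Their derivation is formal. It follows one stationary point of the likelihood and does not bound the remainder.

The related literature is of two kinds.

(a) The first kind gives expansions of fixed order. Low orders for GW signals are treated in [2,3], and a recent geometric account of the second order is [4]. Rigorous expansions go back to Chibisov [5], Gusev [6] and, for signals in white noise, Burnashev [7]. A recent result of arbitrary order for functions of a sample mean is [8]. The errors in these results are powers of $1/n$ or $1/\rho$.

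(b) The second kind approximates the density of the MLE in Gaussian noise, and is the closest to our method. Skovgaard [9] obtained an approximation with exponentially small error. Pázman [10] controlled the error through the curvature of the signal manifold; see also Hougaard [11]. Vallisneri [12] introduced the density of stationary points in GW analysis. Taylor, Takemura and Adler [13] gave a geometric bound on the error exponent in the related problem of the maximum of a Gaussian field. The signed density of stationary points used below, and the idea that it is exponentially accurate, come from these works.

Here we ask what the *series* of [1] can achieve when all its orders are used. We prove four results, which to our knowledge are new.

1. In analytic models with an exponential moment, truncation at an order proportional to $n$ is exponentially accurate for the global MLE (Theorem 1).
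2. In Gaussian noise, the Borel transform of the series continues analytically along $[0,r^2/2)$, and its Laplace integral reproduces the true moments with every exponent below $r^2/2$ (Theorem 2).
3. If there is a single smallest ambiguous or degenerate perturbation, of side lobe or cusp type, this exponent is exact (Theorem 3).
4. For the arrival time of a band-pass signal the series always diverges. In a long enough window we find the exact exponent, except in one tied case (Theorem 4).

The radius $r$ is a local version of Federer's reach [14]. It is known that the reach is set either by curvature or by a bottleneck [15], and the two numbers in Theorem 4 correspond to these alternatives. The side lobe number is the familiar exponent of the outlier probability (see for example [16]). Writing a Borel transform as an integral over level sets is a standard device [17].

In Section II we define the exponents and treat arbitrary noise. In Section III we state the results for Gaussian noise. Section IV discusses the inspiral waveform, and Section V the case of one parameter. Section VI contains the conclusions. The proofs are in Appendix A.

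## II. Expansions for the bias and covariance matrix in arbitrary noise

Throughout, $\Theta\subset\mathbb R^D$ is compact, the true value $\theta_0$ is an interior point, and $\Omega\subset\mathbb C^D$ is a bounded open neighborhood of $\Theta$. The MLE $\hat\theta$ is any measurable *global* maximizer of the likelihood on $\Theta$. Its bias is $b$ and its covariance matrix is $C$. We study
$$F(\lambda)=E[\varphi(\hat\theta)],$$
where $\varphi$ is real analytic near $\Theta$, and $\lambda\ge1$ is either $n$ or $\rho^2$. The letter $M$ denotes constants independent of $\lambda$ and of the order of the expansion.

Suppose that a bounded function $F$ has an asymptotic series $\sum_k c_k\lambda^{-k}$. Its Borel transform is
$$B(s)=\sum_{k\ge0}\frac{c_k}{k!}s^k .$$
We associate three numbers with $F$.

* $A_{\rm B}$ is the radius of convergence of $B$. If it is finite, the series of $F$ diverges for every $\lambda$.
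* The *truncation exponent* $A_{\rm tr}$ is the supremum of the $A$ for which there is an $M$ with
$$\Big|F(\lambda)-\sum_{k<K}c_k\lambda^{-k}\Big|\le \frac{M\,K!}{(A\lambda)^K}\qquad\text{for all }K\ge1\text{ and all }\lambda. \tag{2.1}$$
The choice $K=\lceil A\lambda\rceil$ makes the right side $O(\sqrt\lambda\,e^{-A\lambda})$.
* The *summation exponent* $A_{\rm sum}$ is the supremum of the $A$ for which $B$ continues analytically to a neighborhood of $[0,A]$ and
$$F(\lambda)=F_A(\lambda)+O(e^{-A\lambda}),\qquad F_A(\lambda):=\lambda\int_0^Ae^{-\lambda s}B(s)\,ds. \tag{2.2}$$

For the pair $(b,C)$, each number is defined as the minimum over all entries.

The sum $F_A$ depends only on the coefficients. Mittag-Leffler's method sums a power series uniformly on any segment from the origin along which it continues analytically [18]. Hence
$$F_A(\lambda)=\lim_{\delta\downarrow0}\sum_{k\ge0}\frac{c_k\lambda^{-k}}{k!\,\Gamma(1+\delta k)}\int_0^{A\lambda}e^{-x}x^k\,dx .$$

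The following facts are standard in Borel summation [19]. We include a proof.

**Lemma 1.** *We have $A_{\rm tr}=\min\{A_{\rm B},A_{\rm sum}\}$. The summation exponent of a linear combination or a product is at least the smallest of the summation exponents involved.*

Now let $x_1,\dots,x_n$ be independent with density $p(x,\theta_0)$. The dominating measure is arbitrary, so discrete data are allowed. Put $l(x,\theta)=\ln[p(x,\theta)/p(x,\theta_0)]$.

**Theorem 1.** *Assume that $l(x,\cdot)$ extends holomorphically to $\Omega$, with real values at real points, and that $E\exp(a\sup_\Omega|l(x,\cdot)|)<\infty$ for some $a>0$. Assume that $\theta_0$ is the only maximizer of $E[l(x,\cdot)]$ on $\Theta$, and that the Hessian there is negative definite. Then there are coefficients $c_k$ and a constant $M$ such that*
$$\Big|E[\varphi(\hat\theta)]-\sum_{k<K}c_kn^{-k}\Big|\le \frac{M^{K+1}K!}{n^K}\qquad\text{for all }n,K\ge1. \tag{2.3}$$
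*The same holds for every entry of $b$ and $C$. Truncation at $K=\lceil n/M\rceil$ has error $O(\sqrt n\,e^{-n/M})$.*

## III. Expansions for signals in additive colored Gaussian noise

Let $H$ be the real separable Hilbert space of signals, with norm $|\cdot|$. For an interferometer with one sided noise spectrum $S_h$, the scalar product is
$$\langle u,v\rangle=4\,{\rm Re}\int_{f_{\rm low}}^{f_{\rm cut}}\frac{u(f)v(f)^*}{S_h(f)}\,df .$$
The data are $x=\rho\,h(\theta_0)+w$, where the variables $\langle w,u\rangle$ are centered and jointly Gaussian with covariance $\langle u,v\rangle$. If $|h(\theta_0)|=1$, then $\rho$ is the SNR. We put $\lambda=\rho^2$, and subscripts on $h$ denote derivatives. We assume:

**(G)** *The map $h$ has a bounded holomorphic extension to $\Omega$, with values in the complexification of $H$ and real at real points. Moreover $h(\theta)\ne h(\theta_0)$ on $\Theta\setminus\{\theta_0\}$, and $g_{ab}=\langle h_a,h_b\rangle$ is positive definite on $\Theta$.*

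The FIM is $\lambda g$. With $y(\theta)=h(\theta)-h(\theta_0)$ and $v=w/\rho$, the MLE maximizes
$$L_v(\theta)=\langle v,y(\theta)\rangle-\tfrac12|y(\theta)|^2 .$$
The Hessian of $-L_v$ is
$$J_{ab}(\theta,v)=g_{ab}+\langle y-v,h_{ab}\rangle .$$

We call $v$ *regular* if $L_v$ has a single maximizer $\pi(v)$ on $\Theta$, this point is interior, and $J$ is positive definite there. The *ambiguity radius* is
$$r=\inf\{|v|:\ v\in H\text{ is not regular}\}. \tag{3.1}$$
It is positive and finite, and the infimum is attained (Appendix A.3). A non-regular $v_*\in H$ of norm $r$ is called a *critical perturbation*.

Let $\Pi_\theta$ be the orthogonal projection on the span of the $h_a(\theta)$. Define
$$z(\theta)=\Pi_\theta y(\theta),\qquad S(\theta)=\tfrac12|z(\theta)|^2,\qquad w^\perp_\theta=w-\Pi_\theta w .$$
Let $U$ be the connected component of $\{\theta\in{\rm int}\,\Theta: S<r^2/2\}$ that contains $\theta_0$. For $s<r^2/2$ put $U_s=U\cap\{S\le s\}$. Define functions $q_j$ by
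$$\frac{E\det J(\theta,z(\theta)+\epsilon w^\perp_\theta)}{\sqrt{(2\pi)^D\det g(\theta)}}=\sum_{j=0}^{\lfloor D/2\rfloor}\epsilon^{2j}q_j(\theta). \tag{3.2}$$
By Wick's formula they are analytic, and they involve only scalar products of $y$, $h_a$ and $h_{ab}$.

**Theorem 2.** *Under (G), $F$ has an asymptotic series in $1/\lambda$ with $A_{\rm B}>0$. Its Borel transform continues analytically along $[0,r^2/2)$, where*
$$B(s)=\frac{d^D}{ds^D}\sum_{j=0}^{\lfloor D/2\rfloor}\int_{U_s}\frac{(s-S(\theta))^{D/2+j}}{\Gamma(D/2+j+1)}\,\varphi(\theta)\,q_j(\theta)\,d\theta . \tag{3.3}$$
*For every $A<r^2/2$ we have $F=F_A+O(e^{-A\rho^2})$. Consequently the pair $(b,C)$ satisfies*
$$A_{\rm sum}\ge r^2/2,\qquad A_{\rm tr}\ge\min\{A_{\rm B},r^2/2\}>0 .$$

To state the converse we describe two ways in which regularity fails. If $v_*$ is critical and $L_{v_*}$ has finitely many maximizers, then $L_{v_*}$ has exactly one stationary point in $\overline U$, and this point is a maximizer (Lemma 3). We call it the *principal* maximizer $\theta_*$.

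* $v_*$ is of **side lobe type** if $L_{v_*}$ has finitely many maximizers, at least two, with distinct waveforms, and the principal one is interior and nondegenerate.
* $v_*$ is of **cusp type** if $L_{v_*}$ has a single maximizer $\theta_*$, this point lies in $U$, the kernel of $J(\theta_*,v_*)$ is a line, and the profile $\ell$ satisfies $\ell^{(4)}(0)\ne0$.

The profile is defined as follows. Take affine coordinates $(\tau,\zeta)$ centered at $\theta_*$, with the $\tau$ axis along the kernel. Maximizing $L_{v_*}$ locally over $\zeta$ gives a curve $\gamma(\tau)$, and $\ell=L_{v_*}\circ\gamma$.

**Theorem 3.** *Assume (G). Suppose that there is exactly one critical perturbation, and that it is of side lobe or cusp type. Then the pair $(b,C)$ satisfies*
$$A_{\rm sum}=r^2/2,\qquad A_{\rm tr}=\min\{A_{\rm B},r^2/2\}.$$
*More precisely, there is a polynomial $\varphi$ of degree at most two whose Borel transform continues past $r^2/2$. For every $A>r^2/2$ up to which it continues,*
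$$|F-F_A|=\exp\big(-r^2\rho^2/2+o(\rho^2)\big). \tag{3.4}$$

Both types occur for the parabola $h(\theta)=(\theta,\theta^2/2)$ on a long interval. Apart from boundary effects, the non-regular data points form the half line $\{0\}\times[1,\infty)$. The critical perturbation is unique. It is of cusp type if $\theta_0^2<2$, and of side lobe type if $\theta_0^2>2$.

## IV. Inspiral waveform for binary systems

The waveform used in [1] is $\mathcal A f^{-7/6}e^{i\psi(f)}$, where $\psi$ is the 3.5 post-Newtonian phase. It depends on the arrival time, the arrival phase, the chirp mass $\mathcal M$ and the mass ratio $\eta$. Fix a band $0<f_{\rm low}\le f\le f_{\rm cut}<\infty$ on which $S_h$ is bounded below. Near any point with $\mathcal M,\eta>0$, the phase is holomorphic in the parameters, uniformly in $f$. The analyticity required by (G) therefore holds.

Theorem 2 then applies on any compact set on which the FIM is nonsingular and the true point is interior and identifiable. The cutoff must be the same for all templates. For equal masses, the range of $\eta$ must extend beyond $1/4$.

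The radius $r$ can be bounded using only scalar products of templates and their derivatives. The bound is a form of Federer's formula for the reach [14].

**Proposition 1.** *Assume (G), and let $h$ be injective on $\Theta$. With $\Delta=h(\theta')-h(\theta)$,*
$$r\ge\min\Big\{\inf_{\theta\ne\theta'}\frac{|\Delta|^2}{2|\Delta-\Pi_\theta\Delta|},\ \frac12\min_{\partial\Theta}|y|\Big\}. \tag{4.1}$$

## V. One dimensional parameter space

For $D=1$ put $u(\theta)=\langle y,h'\rangle/|h'|$. We show in Appendix A.7 that, for $k\ge1$,
$$c_k=(2k-1)!!\,[\sigma^{2k}]\,\varphi(u^{-1}(\sigma))
=\frac1{2^kk!}\,\frac{d^{2k-1}}{d\theta^{2k-1}}\Big[\varphi'(\theta)\Big(\frac{\theta-\theta_0}{u(\theta)}\Big)^{2k}\Big]_{\theta=\theta_0}. \tag{5.1}$$
Here $[\sigma^{2k}]$ extracts a Taylor coefficient, and $u^{-1}$ is the local inverse at $\theta_0$.

Now let the arrival time $t$ be the only unknown. The templates are $h_0(f)e^{2\pi ift}$, where $h_0$ is any signal of unit norm on a band $0<f_{\rm low}\le f\le f_{\rm cut}<\infty$. Put $\omega=2\pi f$ and $d\mu=4|h_0|^2S_h^{-1}df$. Choose the unit of time so that $\int\omega^2d\mu=1$. Define
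$$\kappa=\int\omega^4d\mu,\qquad \mu_6=\int\omega^6d\mu,\qquad R(t)=\int\cos\omega t\,d\mu .$$
Thus $\kappa$ is the kurtosis used in [1], and $R$ is the autocorrelation.

Let $R_1$ be the height of the highest local maximum of $R$ at $t\neq0$. We show that $0<R_1<1$. The true time is $0$ and $\Theta=[-T,T]$. We take $T$ so large that $R(t)<R_1$ for $|t|\ge T$, which is possible because $R(t)\to0$.

Here $u=-R'$, so that
$$u^{-1}(\sigma)=\sigma+\frac{\kappa}6\sigma^3+\Big(\frac{\kappa^2}{12}-\frac{\mu_6}{120}\Big)\sigma^5+\cdots .$$
Let $\sigma_c$ be the radius of convergence of $u^{-1}(\sigma)^2$. The bias vanishes, and (5.1) gives
$${\rm Var}(\hat t)\sim\frac1{\rho^2}+\frac{\kappa}{\rho^4}+\frac{35\kappa^2-3\mu_6}{12\rho^6}+\cdots. \tag{5.2}$$
The second term gives the criterion $\rho^2\gg\kappa$ of [1]. (The preprint of [1] has $\kappa/4$ for this coefficient, which does not affect the criterion.)

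**Theorem 4.** *In this timing problem put $\kappa_*=\max\{\kappa,\,2/(1-R_1)\}$, and let $F={\rm Var}(\hat t)$.*

*(i) The series (5.2) diverges for every $\rho$. We have $A_{\rm B}=\sigma_c^2/2$ and $0<\sigma_c\le|R'(t_1)|$, where $t_1$ is the first positive zero of $R''$.*

*(ii) The ambiguity radius is $r=\kappa_*^{-1/2}$. In particular $A_{\rm sum}\ge1/(2\kappa_*)$.*

*(iii) If $\kappa\ne2/(1-R_1)$, then*
$$A_{\rm sum}=\min\Big\{\frac1{2\kappa},\frac{1-R_1}4\Big\},\qquad A_{\rm tr}=\min\Big\{\frac{\sigma_c^2}2,\frac1{2\kappa},\frac{1-R_1}4\Big\}.$$
*In this case $B$ continues past $1/(2\kappa_*)$. For every $A>1/(2\kappa_*)$ up to which it continues,*
$${\rm Var}(\hat t)-F_A=\pm\exp\Big(-\frac{\rho^2}{2\kappa_*}+o(\rho^2)\Big).$$
*For large $\rho$ the sign is positive if $\kappa<2/(1-R_1)$, and negative if $\kappa>2/(1-R_1)$.*

The kurtosis, which appeared in [1] as the ratio of the first two coefficients, therefore also limits the accuracy of the summed series. When the side lobe is the stronger limit, the true variance exceeds the sum at large SNR. When the kurtosis is the stronger limit, it lies below the sum.

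## VI. Conclusions

Under the stated analyticity assumptions, the expansions of [1] describe the global MLE with exponentially small error, although they can diverge. In Gaussian noise the series can be summed with every exponent below $r^2/2$. This is the exact limit of the summation in the cases covered by Theorems 3 and 4.

Several questions remain open. We have not optimized the constant in Theorem 1. We have not proved exactness for arbitrary sets of critical perturbations. In particular the tie $\kappa=2/(1-R_1)$ is not settled, since there the two contributions have opposite signs. Finally, our prefactors are not explicit, so the theorems do not give numerical error bars at a specified SNR.

## Appendix A: Derivation of the results

### A.1. Proof of Lemma 1

Let $A<A'<A_{\rm B}$, so that $|c_k|/k!\le MA'^{-k}$. Summing geometric series separately for $s\le A$ and for $s>A$ gives
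$$\Big|B(s)1_{[0,A]}(s)-\sum_{k<K}\frac{c_ks^k}{k!}\Big|\le M(s/A)^K\qquad(s\ge0).$$
Integration against $\lambda e^{-\lambda s}$ shows that $F_A$ satisfies (2.1). Since $e^{-A\lambda}\le K!/(A\lambda)^K$, so does $F$ if also $A<A_{\rm sum}$.

Conversely, let (2.1) hold with $A'$. Letting $\lambda\to\infty$ gives $|c_K|\le MK!/A'^K$, so $A_{\rm B}\ge A'$. For $A<A'$, both $F$ and $F_A$ satisfy (2.1) with the same coefficients. The choice $K=\lceil A\lambda\rceil$ gives $F-F_A=O(\sqrt\lambda e^{-A\lambda})$. This implies (2.2) for every smaller $A$, so $A_{\rm sum}\ge A'$.

Linear combinations are immediate. For a product, let $B_1,B_2$ be analytic near $[0,A]$. Then so is
$$(B_1*B_2)(s)=s\int_0^1B_1(s\tau)B_2(s-s\tau)\,d\tau .$$
The product of the two truncated Laplace integrals equals
$$\lambda\int_0^Ae^{-\lambda s}(B_1*B_2)'(s)\,ds+O(\lambda e^{-A\lambda}).$$
This gives (2.2) for the product, with every smaller $A$. ∎

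### A.2. Proof of Theorem 1

We work in the Hilbert space of square integrable holomorphic functions on $\Omega$, with norm $\|\cdot\|$. This norm controls all derivatives on compact subsets of $\Omega$. Put $\xi_i=l(x_i,\cdot)-E[l]$ and $\bar\xi=n^{-1}\sum_i\xi_i$. The exponential moment gives $E\|\xi_1\|^m\le M^mm!$.

The MLE maximizes $E[l]+\bar\xi$. By the holomorphic implicit function theorem, $E[l]+\xi$ has a unique stationary point $\theta(\xi)$ near $\theta_0$ when $\xi$ is small, and it depends holomorphically on $\xi$. If $\xi$ is real at real points and $\|\xi\|\le\delta$, with $\delta$ small, this point is the unique global maximizer.

By Cauchy's estimates and polarization,
$$\varphi(\theta(\xi))=\sum_m\Psi_m(\xi,\dots,\xi),$$
where the $\Psi_m$ are $m$-linear forms with $\|\Psi_m\|\le M^{m+1}$. We may take $\delta\le1/(2M)$. After increasing $M$,
$$\Big|\varphi(\hat\theta)-\sum_{m<2K}\Psi_m(\bar\xi,\dots,\bar\xi)\Big|\le M^{2K+1}\|\bar\xi\|^{2K}. \tag{A1}$$
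For $\|\bar\xi\|\le\delta$ this follows by summing the tail. For $\|\bar\xi\|>\delta$ it follows by bounding each term on the left, since $\varphi$ is bounded on $\Theta$.

Let $\Phi$ be any bounded real $m$-linear form, with $m\ge1$. Grouping equal sample indices gives
$$E\,\Phi(\bar\xi,\dots,\bar\xi)=n^{-m}\sum_{\mathcal P}n(n-1)\cdots(n-|\mathcal P|+1)\,\Phi_{\mathcal P}.$$
Here $\mathcal P$ runs over the partitions of $\{1,\dots,m\}$, and $\Phi_{\mathcal P}$ is the expectation of $\Phi$ with one independent copy of $\xi_1$ for each block. It vanishes if some block is a singleton, so only $j=|\mathcal P|\le m/2$ contributes.

We have $|\Phi_{\mathcal P}|\le\|\Phi\|M^m\prod_{I\in\mathcal P}|I|!$. Counting partitions into internally ordered blocks gives
$$\sum_{|\mathcal P|=j}\prod_{I\in\mathcal P}|I|!=\frac{m!}{j!}\binom{m-1}{j-1}\le2^mm^{m-j}.$$
The coefficient of $n^{j-i}$ in $n(n-1)\cdots(n-j+1)$ has modulus at most $\binom jij^i\le2^mm^i$. Collecting the terms with $k=m-j+i$, we obtain
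$$E\,\Phi(\bar\xi,\dots,\bar\xi)=\sum_{m/2\le k\le m}\Phi^{[k]}n^{-k},\qquad|\Phi^{[k]}|\le\|\Phi\|M^mm^k. \tag{A2}$$

Define $c_0=\varphi(\theta_0)$ and $c_k=\sum_{m=k}^{2k}\Psi_m^{[k]}$ for $k\ge1$. Then $|c_k|\le M^{k+1}k^k$.

Suppose first that $2K\le n$. The function $\|\xi\|^{2K}$ is the diagonal of a real $2K$-linear form of norm one, so (A2) applies to both sides of (A1). The terms with $k<K$ add up to $\sum_{k<K}c_kn^{-k}$. There are at most $(2K+1)^2$ other terms. Each has $k\ge K$ and $m\le2K$, and so is at most $M^{K+1}(2K/n)^K$.

If $2K>n$, then $|F|$ and each $|c_k|n^{-k}$ with $k<K$ are already at most $M^{K+1}(2K/n)^K$.

Since $K^K\le e^KK!$, (2.3) follows in both cases. The entries of $b$ and $C$ are polynomials in the first and second moments, so Lemma 1 gives the remaining claim. ∎

### A.3. Gaussian estimates

Let $(e_j)$ be any orthonormal basis of $H$. Let $X$ be the completion of $H$ in the Hilbert norm
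$$\|v\|_X^2=\int_\Omega|\langle v,y(\theta)\rangle|^2\,d{\rm vol}+\sum_j2^{-j}\langle v,e_j\rangle^2 .$$
We have $\sum_j\|e_j\|_X^2<\infty$. Hence $w$ is a Gaussian vector in $X$ with $E\|w\|_X^2<\infty$, and each ball $H_a=\{v\in H:|v|\le a\}$ is compact in $X$.

The function $L_v$ is defined for all $v\in X$. It depends continuously on $v$ together with all its derivatives near $\Theta$. A nondegenerate stationary point persists, and remains locally unique, under small changes of $v$. It follows that the regular set is open in $X$ and that $\pi$ is continuous on it.

The vector $0$ is regular, while $y(\theta)$ is not regular for $\theta\in\partial\Theta$. Thus $0<r<\infty$, and compactness shows that the infimum (3.1) is attained.

Since $\partial_aL_v=\langle v-y,h_a\rangle$,
$$\nabla L_v(\theta)=0\iff\Pi_\theta v=z(\theta). \tag{A3}$$
Conditionally on this event, $v=w/\rho$ has the law of $v_\theta=z(\theta)+w_\theta^\perp/\rho$.

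We use three known results.

*The Kac–Rice formula* [20,21]. The Gaussian field $\nabla L_v$ is smooth and has nondegenerate covariance at every point of $\Theta$. Hence almost surely its zeros are nondegenerate, and for Borel $f\ge0$,
$$E\sum_{\theta\in\Theta:\,\nabla L_v(\theta)=0}f(\theta,v)=\Big(\frac\lambda{2\pi}\Big)^{D/2}\int_\Theta\frac{e^{-\lambda S}}{\sqrt{\det g}}\,E\big[f(\theta,v_\theta)\,|\det J(\theta,v_\theta)|\big]\,d\theta. \tag{A4}$$
Both sides define finite measures on $\Theta\times X$, so the usual statement for continuous weights implies this one.

*Borell's inequality* [22]. Let a Borel set have probability at least $1/2$ under a centered Gaussian measure. Its sum with the Cameron–Martin ball of radius $t$ has probability at least $1-e^{-t^2/2}$.

*The large deviation lower bound* [23]. If $O\subset X$ is open and contains $v_1\in H$, then
$$\liminf_{\lambda\to\infty}\lambda^{-1}\ln P(w/\rho\in O)\ge-|v_1|^2/2. \tag{A5}$$

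**Lemma 2.** *Let $N^{\rm tot}$ be the number of stationary points of $L_v$ in $\Theta$. If $Q\subset X$ is open and contains $H_a$, then*
$$E[(1+N^{\rm tot})1_{v\notin Q}]=O(e^{-A'\lambda})\quad\text{for some }A'>a^2/2.$$

*Proof.* By compactness, $Q$ contains $H_{a'}+\{\|\cdot\|_X\le\delta\}$ for some $a'>a$ and $\delta>0$. We have $E\|w_\theta^\perp\|_X^2\le E\|w\|_X^2$. Hence $P(\|w_\theta^\perp\|_X\le\delta\rho)\ge1/2$ for large $\rho$, uniformly in $\theta$.

The Cameron–Martin space of $w_\theta^\perp$ is orthogonal to $z(\theta)$. When $S(\theta)<a'^2/2$ we apply Borell's inequality with $t^2=\lambda(a'^2-2S(\theta))$. In all cases we get
$$P(v_\theta\notin Q)\le\exp\big(-\lambda(a'^2/2-S(\theta))_+\big).$$
In the same way, $P(v\notin Q)\le e^{-\lambda a'^2/2}$.

All moments of $\det J(\theta,v_\theta)$ are bounded uniformly in $\theta$ and $\lambda$. For $0<q<1$ we have $S+q(a'^2/2-S)_+\ge qa'^2/2$. Hölder's inequality in (A4) therefore gives
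$$E[N^{\rm tot}1_{v\notin Q}]=O(\lambda^{D/2}e^{-q\lambda a'^2/2}).$$
Choose $q$ with $qa'^2>a^2$. ∎

### A.4. Geometry of the main lobe

**Lemma 3.** *Let $v\in H_r$.*

*(i) $L_v$ has a stationary point in $\overline U$, and every such point is a global maximizer.*

*(ii) If $L_v$ has finitely many maximizers, it has exactly one stationary point in $\overline U$.*

*(iii) We have $S=r^2/2$ on $\partial U$, so $U_s$ is compact for $s<r^2/2$. The only critical point of $S$ in $U$ is $\theta_0$, and it is a nondegenerate minimum.*

*Proof.* Consider a continuous path of pairs $(\theta,v)$ along which $v$ is regular and $\theta$ is stationary for $L_v$. The condition $\theta=\pi(v)$ is closed along the path by continuity, and open by local uniqueness. So it holds on the whole path if it holds at one point.

By (A3), we can apply this to paths $(\theta,z(\theta))$ in $U$ that start at $(\theta_0,0)$. We obtain
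$$\pi(z(\theta))=\theta\qquad(\theta\in U). \tag{A6}$$
By continuity, each $\theta\in\partial U$ maximizes $L_{z(\theta)}$. If $S(\theta)<r^2/2$, then $z(\theta)$ would be regular. The point $\theta$ would be interior to $\Theta$ and would belong to $U$, which is impossible. Thus $S=r^2/2$ on $\partial U$.

The map $\pi$ sends the open ball $\{|v'|<r\}$ to a connected set that contains $\theta_0$. By (A3), $S<r^2/2$ on this set, so it lies in $U$. For $v\in H_r$ put
$$Z(v)=\bigcap_{\delta>0}\overline{\{\pi(v'):|v'|<r,\ |v'-v|<\delta\}} .$$
This is a decreasing intersection of nonempty compact connected sets, so it is nonempty and connected. Its points lie in $\overline U$, are stationary for $L_v$, and maximize $L_v$.

Conversely, let $\theta\in\overline U$ be stationary for $L_v$. If $\theta\in U$, the path argument gives $\pi(v')=\theta$ on the segment from $z(\theta)$ to $v$, except possibly at the endpoint $v$. Hence $\theta\in Z(v)$. If $\theta\in\partial U$, then $|z(\theta)|=r$, so (A3) forces $v=z(\theta)$. Then (A6) again gives $\theta\in Z(v)$.

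Thus $Z(v)$ is exactly the set of stationary points in $\overline U$. This proves (i) and (ii).

Finally write $z=\beta^ah_a$, so that $\beta^a=g^{ab}\langle y,h_b\rangle$. Differentiating $S=\frac12\langle y,h_a\rangle g^{ab}\langle y,h_b\rangle$ gives
$$\partial_cS=\beta^a\big(g_{ac}+\langle y-z,h_{ac}\rangle\big)=J_{ca}(\theta,z(\theta))\,\beta^a. \tag{A7}$$
By (A6) this matrix is positive definite on $U$. So $\nabla S=0$ forces $z=0$, and then $\theta=\pi(0)=\theta_0$. The Hessian of $S$ at $\theta_0$ is $g(\theta_0)$. ∎

### A.5. Proof of Theorem 2

For $0<A<r^2/2$ define the signed sum
$$N_A=\sum_{\theta\in U_A:\ \nabla L_v(\theta)=0}{\rm sgn}\det J(\theta,v)\,\varphi(\theta).$$
By (A4) and (3.2),
$$E[N_A]=\sum_j\lambda^{D/2-j}\int_{U_A}\varphi q_je^{-\lambda S}d\theta=\lambda^{D+1}\int_0^\infty e^{-\lambda s}G(s)\,ds, \tag{A8}$$
where
$$G(s)=\sum_j\int_{U_A}\frac{(s-S)_+^{D/2+j}}{\Gamma(D/2+j+1)}\,\varphi q_j\,d\theta .$$

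We claim that
$$\frac{d}{ds}\int_{U_s}\varphi q_j\,d\theta=s^{D/2-1}f_j(s),$$
with $f_j$ analytic near $[0,A]$. Near $s=0$, take analytic Morse coordinates with $S=|x|^2/2$ and rescale $x$ by $\sqrt s$. The odd Taylor terms integrate to zero, which leaves a convergent series in $s$. Near any $s>0$, the level set is compact and contains no critical point, by Lemma 3(iii). The analytic flow of $\nabla S/|\nabla S|^2$ parametrizes the nearby level sets, so the derivative is analytic there too.

For $0\le s\le A$ it follows that
$$G(s)=\sum_j\frac{s^{D+j}}{\Gamma(D/2+j+1)}\int_0^1(1-\tau)^{D/2+j}\tau^{D/2-1}f_j(s\tau)\,d\tau .$$
This expression is analytic near $[0,A]$ and vanishes to order at least $D$ at $0$. For $s>A$, the function $G$ grows at most polynomially. We integrate by parts $D$ times on $[0,A]$ in (A8) and obtain
$$E[N_A]=F_A+O(\lambda^De^{-A\lambda}), \tag{A9}$$
where $F_A$ is formed with the function $B=G^{(D)}$ of (3.3).

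Let $Q_A$ be the set of regular $v\in X$ for which $\pi(v)$ is interior to $U_A$ and is the only stationary point in $U_A$. This set is open, and $N_A=\varphi(\hat\theta)$ on it.

Take $A<A_1<r^2/2$. By Lemma 3 and (A3), $Q_{A_1}$ contains $H_{\sqrt{2A}}$. Lemma 2 and (A9) give
$$F=E[N_{A_1}]+O(e^{-A\lambda})=F_A+O(e^{-A\lambda}).$$
Expanding $B$ at $0$ shows that $F$ has an asymptotic series whose Borel transform is $B$. Lemma 1 gives the statements about $(b,C)$. ∎

### A.6. Proof of Theorem 3

We prove a more general statement, which also covers the timing problem.

**Lemma 4.** *Assume (G) and one of the following.*

*(a) Every critical perturbation is of side lobe type. For each of them, $\varphi$ is strictly larger at the other maximizers than at the principal one.*

*(b) There is only one critical perturbation $v_*$. The function $L_{v_*}$ has a single maximizer $\theta_*$, which lies in $U$, and the kernel of $J(\theta_*,v_*)$ is a line. Let $p$ be the order of the zero of $\ell'$ at $0$, and put $Y=y\circ\gamma$. The vectors $Y'(0),\dots,Y^{(p-1)}(0)$ are linearly independent, and some $a_*\in H$ satisfies*
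$$\varphi(\gamma(\tau))={\rm const}+\langle a_*,Y(\tau)\rangle+O(\tau^p),\qquad\langle v_*,a_*\rangle>0. \tag{A10}$$

*Then $B$ continues past $r^2/2$, and (3.4) holds. For large $\lambda$, the difference $F-F_A$ is positive in case (a) and negative in case (b).*

In case (b), $p$ is finite, odd and at least $3$, because $\ell$ is analytic with a strict degenerate maximum.

*Proof.* **Step 1: continuation.** Let $\theta\in\partial U$. It is a stationary maximizer of $L_{z(\theta)}$, and $|z(\theta)|=r$. In case (b), $z(\theta)$ is regular because $\theta\ne\theta_*$. In case (a), either $z(\theta)$ is regular or $\theta$ is its principal maximizer.

In both cases $\theta$ is interior to $\Theta$ and $J(\theta,z(\theta))$ is invertible. By (A7), $\nabla S\ne0$ on $\partial U$. For $A$ slightly larger than $r^2/2$, the flow of $\nabla S/|\nabla S|^2$ therefore enlarges $\overline U$ to a compact set $U_A\subset{\rm int}\,\Theta$ with boundary in $\{S=A\}$. These sets contain no new critical point of $S$, and they decrease to $\overline U$ as $A\downarrow r^2/2$.

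The proof of (A9) applies to these sets without change. Thus $B$ continues past $r^2/2$, and (A9) still holds.

The upper bound in (3.4) follows from Theorem 2. Also $F_A-F_{A'}=O(e^{-\lambda\min(A,A')})$. It therefore suffices to prove the lower bound, with its sign, for $E[\varphi(\hat\theta)-N_A]$ and one value $A>r^2/2$.

We use the following observation. Let $W\subset H_r$ be compact in $X$. Suppose that each $v\in W$ has just one stationary point in $\overline U$, and that it is nondegenerate. Then, for $A$ close enough to $r^2/2$, no $v\in W$ has a second stationary point in $U_A$. Otherwise we could take $A_n\downarrow r^2/2$ and $v_n\to v$ in $W$, with two distinct stationary points in $U_{A_n}$. Both would converge to the nondegenerate stationary point of $L_v$ in $\overline U$, contradicting local uniqueness.

**Step 2: case (a).** Let $Q$ be the set of $v\in X$ with the following properties:

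* $L_v$ has exactly one stationary point $\theta_v$ in $U_A$;
* $\theta_v$ is a nondegenerate local maximum, interior to $U_A$;
* every global maximizer $\theta\ne\theta_v$ satisfies $\varphi(\theta)>\varphi(\theta_v)$.

This set is open. Indeed, as $v'\to v$, the maximizers of $L_{v'}$ accumulate only at maximizers of $L_v$, and those close to $\theta_v$ equal $\theta_{v'}$. By Lemma 3 and the observation, $Q$ contains $H_r$ when $A$ is close to $r^2/2$.

On $Q$ we have $\varphi(\hat\theta)-N_A\ge0$. By Lemma 2, the complement of $Q$ contributes $O(e^{-A'\lambda})$ to the expectation, with $A'>r^2/2$.

Take a critical $v_*$, with principal maximizer $\theta_*$ and another maximizer $\theta_1$. Put $\Delta=y(\theta_1)-y(\theta_*)\neq0$ and $v_\epsilon=v_*+\epsilon\Delta$. For small $\epsilon>0$ we have $v_\epsilon\in Q$ and
$$L_{v_\epsilon}(\theta_1)-L_{v_\epsilon}(\theta_{v_\epsilon})=\epsilon|\Delta|^2+O(\epsilon^2)>0 .$$
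So $\theta_{v_\epsilon}$ is not a global maximizer. Hence $\varphi(\hat\theta)-N_A$ is bounded below by a positive constant on a neighborhood of $v_\epsilon$ in $X$. Apply (A5) and let $\epsilon\to0$.

**Step 3: case (b), reduction to one variable.** Let $V$ be the span of $a_*$ and $Y'(0),\dots,Y^{(p-1)}(0)$. Choose the basis $(e_j)$ so that it begins with a basis of $V$. Then $\langle v,a\rangle$ is continuous on $X\times V$.

Choose $A$ so close to $r^2/2$ that $\theta_*$ is the only stationary point of $L_{v_*}$ in $U_A$. This is possible because it is the only one in $\overline U$, and it does not lie on $\partial U$.

Solving $\partial_\zeta L_v=0$ gives a curve $\gamma_v(\tau)$ for $v$ in a neighborhood $O\subset X$ of $v_*$. It is smooth in $v$ and holomorphic near a complex disc $|\tau|\le\delta$. Put $\ell_v=L_v\circ\gamma_v$. We choose $\delta$, and then $O$, so small that the following hold for $v\in O$:

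* $\ell_v'$ has exactly $p$ zeros in the disc, counted with multiplicity, and none on its boundary;
* $\ell_v'(-\delta)>0>\ell_v'(\delta)$, and $\gamma_v([-\delta,\delta])\subset U$;
* the real zeros of $\ell_v'$ correspond exactly to the stationary points of $L_v$ in $U_A$, and these include all global maximizers;
* the $\zeta\zeta$ block of $J$ is positive definite along the real curve.

By the Schur complement formula, ${\rm sgn}\det J=-{\rm sgn}\,\ell_v''$ at each stationary point. Almost surely these points are nondegenerate, and then their signs alternate and add up to one.

Define
$$\mathcal D(v)=\frac12\int_{-\delta}^\delta|\ell_v'|\,d\tau+\frac{\ell_v(\delta)+\ell_v(-\delta)}2-\max_{[-\delta,\delta]}\ell_v .$$
This function is nonnegative and, after shrinking $O$, bounded and Lipschitz. It vanishes if $\ell_v$ has only one stationary point. It is positive if $\ell_v$ has a strict interior local minimum. When all stationary points are nondegenerate,
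$$\mathcal D(v)=\sum_{\theta\in U_A:\ \nabla L_v(\theta)=0}{\rm sgn}\det J(\theta,v)\,L_v(\theta)-\max_\Theta L_v .$$

The maximum is convex in $v$, so it is almost surely differentiable along $V$. Its derivative in the direction $a$ is then $\langle a,y(\hat\theta)\rangle$. Hence almost surely on $O$, for all $a\in V$,
$$\partial_a\mathcal D=\sum_{\theta\in U_A:\ \nabla L_v(\theta)=0}{\rm sgn}\det J(\theta,v)\,\langle a,y(\theta)\rangle-\langle a,y(\hat\theta)\rangle. \tag{A11}$$

**Step 4: case (b), interpolation.** Let $P_v$ be the monic polynomial whose roots are the $p$ zeros of $\ell_v'$. Its coefficients are real and smooth in $v$, because the power sums of the roots are $(2\pi i)^{-1}\oint\tau^k\ell_v''/\ell_v'\,d\tau$. The Hermite interpolant of a holomorphic function $f$ at these roots is
$$I_vf(\tau)=\frac1{2\pi i}\oint_{|\sigma|=\delta}\frac{P_v(\sigma)-P_v(\tau)}{P_v(\sigma)(\sigma-\tau)}\,f(\sigma)\,d\sigma .$$

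Consider the linear map
$$(c,a)\mapsto I_v\big(c+\langle a,y\circ\gamma_v\rangle\big)$$
from $\mathbb R\times V$ to the real polynomials of degree less than $p$. It is smooth in $v$. At $v_*$ the interpolant is the Taylor polynomial, so the independence assumption makes the map onto.

By (A10), after shrinking $O$ there are smooth $c(v)\in\mathbb R$ and $a(v)\in V$, with $a(v_*)=a_*$, whose image is $I_v(\varphi\circ\gamma_v)$. We can arrange that $a$ and its first derivative are bounded on $O$, and that $\langle v,a(v)\rangle\ge m_0>0$ there.

At every stationary point in $U_A$ we now have $\varphi=c(v)+\langle a(v),y\rangle$. Since the signs add up to one, (A11) becomes
$$N_A-\varphi(\hat\theta)=\partial_{a(v)}\mathcal D(v)\qquad\text{almost surely on }O. \tag{A12}$$

**Step 5: case (b), integration by parts.** Take a smooth function $\chi:X\to[0,1]$ with bounded gradient. Let it be supported in a closed ball inside $O$, and equal to $1$ on an open ball $O'\ni v_*$. Gaussian integration by parts in the finite dimensional space $V$ turns (A12) into
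$$E\big[\chi\,(N_A-\varphi(\hat\theta))\big]=E\big[\mathcal D\,\big(\lambda\chi\langle v,a\rangle-\chi\,{\rm div}_Va-\partial_a\chi\big)\big].$$

The set $H_r\setminus O'$ is compact and consists of regular vectors. By the observation in Step 1, we can decrease $A$ so that it lies in the set $Q_A$ of Appendix A.5. This does not affect Steps 3 and 4.

Both $(1-\chi)(N_A-\varphi(\hat\theta))$ and $\mathcal D\,\partial_a\chi$ vanish on the open set $Q_A\cup O'$, which contains $H_r$. Lemma 2 therefore gives, for some $A'>r^2/2$,
$$E[N_A-\varphi(\hat\theta)]\ge(m_0\lambda-M)\,E[\chi\mathcal D]-O(e^{-A'\lambda}).$$

It remains to bound $E[\chi\mathcal D]$ from below. Put $v_\epsilon=v_*+\epsilon(v_*-y(\theta_*))$, with $\epsilon>0$ small. The point $\theta_*$ remains stationary, and $J_{\tau\tau}(\theta_*,v_\epsilon)=-\epsilon g_{\tau\tau}<0$. Thus $\ell_{v_\epsilon}$ has a strict local minimum at $0$, so $\chi\mathcal D$ is bounded below by a positive constant near $v_\epsilon$. Apply (A5) and let $\epsilon\to0$. ∎

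*Proof of Theorem 3.* In the side lobe case apply Lemma 4(a) with $\varphi=|\theta-\theta_*|^2$.

In the cusp case $p=3$. With $\nu=v_*-Y(0)$, the equations $\ell'(0)=\ell''(0)=0$ read
$$\langle\nu,Y'(0)\rangle=0,\qquad\langle\nu,Y''(0)\rangle=|Y'(0)|^2>0 .$$
Hence $Y'(0)$ and $Y''(0)$ are independent. Take $a_*=v_*$, and let $\varphi$ be the second order Taylor polynomial of $\langle v_*,Y(\tau)\rangle$ in the affine coordinate $\tau$. Then Lemma 4(b) applies.

In both cases $E[\varphi(\hat\theta)]$ has summation exponent exactly $r^2/2$, and it is a polynomial in the entries of $b$ and $C$. By Lemma 1, these entries cannot all have a larger exponent. Theorem 2 and Lemma 1 complete the proof. ∎

### A.7. Proofs for Sections IV and V

*Proof of Proposition 1.* Let $\theta$ be stationary for $L_v$, and put $\nu=v-y(\theta)$. Then $\Pi_\theta\nu=0$, so
$$L_v(\theta)-L_v(\theta')=\tfrac12|\Delta|^2-\langle\nu,\Delta-\Pi_\theta\Delta\rangle. \tag{A13}$$
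At any point with $L_v(\theta)\ge0$, and in particular at any maximizer,
$$|\nu|^2=|v|^2-2L_v(\theta)\le|v|^2,\qquad|y(\theta)|\le2|v|. \tag{A14}$$

Let $|v|$ be less than the right side of (4.1). By (A14) any maximizer is interior, and hence stationary. Then (A13) is at least a fixed positive multiple of $|\Delta|^2$. The maximizer is therefore unique and nondegenerate. ∎

*Proof of (5.1).* For $D=1$ we have $S=u^2/2$. Equation (A7) gives $u'=J(\theta,z)/\sqrt g>0$ on $U$, so $q_0=u'/\sqrt{2\pi}$. Hence (A8) becomes
$$E[N_A]=\sqrt{\frac\lambda{2\pi}}\int_{-\sqrt{2A}}^{\sqrt{2A}}\varphi(u^{-1}(\sigma))\,e^{-\lambda\sigma^2/2}\,d\sigma .$$
The Gaussian moments give the first expression in (5.1), and Lagrange inversion gives the second. ∎

*Proof of Theorem 4.* The measure $\mu$ is absolutely continuous and has compact support in $(0,\infty)$. Hence $R$ is entire, $R(t)<1$ for $t\neq0$, and $R$ and $R'$ tend to zero at infinity. Also $g=1$, so (G) holds and $h$ is injective.

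The convex function $\max L_v$ is almost surely differentiable along every $e_j$, with derivative $\langle e_j,y(\hat t)\rangle$. Since $h$ is injective, $\hat t$ is almost surely unique. The law of $L_v$ is invariant under $t\mapsto-t$. Thus the bias vanishes, and $F$ corresponds to $\varphi=t^2$.

**Existence of a positive side lobe.** Put $W_n(t)=\int\omega^{-2n}\cos\omega t\,d\mu$, so that $W_0=R$ and $W_{n+1}''=-W_n$. Suppose that $W_n$ does not change sign on a half line $[t_0,\infty)$. Then $W_{n+1}$ is convex or concave there and tends to zero, so it does not change sign either.

However, $W_n(t)/W_n(0)$ converges to $\cos\omega_0t$, where $\omega_0>0$ is the lowest point of the support of $\mu$. It follows that $R$ changes sign on every such half line. So $R$ has positive local maxima away from $0$. Since $R\to0$, there is a highest one, and $0<R_1<1$.

**Part (i).** We have $((2k-1)!!/k!)^{1/k}\to2$, and $u^{-1}(\sigma)^2$ is even. So (5.1) gives $A_{\rm B}=\sigma_c^2/2>0$.

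The point $t_1$ exists because $u(0)=0$, $u'(0)=1$ and $u\to0$. The function $u$ increases on $[0,t_1]$. Suppose that $\sigma_c>u(t_1)$, and let $\Psi(\sigma)$ be the sum of the series of $u^{-1}(\sigma)^2$. Analytic continuation gives $\Psi(u(t))=t^2$ near $[0,t_1]$. Differentiating at $t_1$ gives $0=2t_1$, a contradiction. Hence $\sigma_c\le u(t_1)$, and the series diverges.

**Part (ii).** Define
$$\mathcal K(t)=\frac{2(1-R)-R'^2}{(1-R)^2}.$$
Taylor expansion gives $\mathcal K(0)=\kappa$, and $\mathcal K\to2$ at infinity. For $t\ne0$,
$$\mathcal K'=\frac{2R'}{(1-R)^3}\big[(1-R)(1-R'')-R'^2\big].$$
The bracket is positive. This is the Cauchy–Schwarz inequality in $L^2(\mu)$ for $\sqrt2\sin(\omega t/2)$ and $\sqrt2\,\omega\cos(\omega t/2)$, which are not proportional.

Thus, away from $0$, the functions $\mathcal K$ and $R$ have the same local maxima, and $\mathcal K=2/(1-R)$ at them. Since $R_1>0$, we obtain $\max\mathcal K=\kappa_*$.

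For $\Delta=h(t')-h(t)$ and $s=t'-t$ we have
$$|\Delta|^2=2(1-R(s)),\qquad|\Delta-\Pi_t\Delta|=(1-R(s))\sqrt{\mathcal K(s)} .$$
At a stationary point $t$, (A13) therefore gives, for all real $t'$,
$$L_v(t)-L_v(t')\ge(1-R(s))\big(1-|\nu|\sqrt{\mathcal K(s)}\big). \tag{A15}$$

Let $|v|\le\kappa_*^{-1/2}$. By (A14), any real $t$ with $L_v(t)\ge0$ has $R(t)\ge1-2/\kappa_*\ge R_1$, and so $|t|<T$. All maximizers are therefore interior. If $|\nu|<\kappa_*^{-1/2}$ at a maximizer, (A15) shows that $v$ is regular.

By (A14), a non-regular $v$ must thus have $|v|=\kappa_*^{-1/2}$ and $\max L_v=0$. Then $0$ is a maximizer, and $v$ is orthogonal to $h'(0)$. Using $|h''(0)|=\sqrt\kappa$ and the equality case of Cauchy–Schwarz, we find two ways in which regularity can fail.

* There is a second maximizer $t'$. This requires $\mathcal K(t')=\kappa_*$, with $v$ a positive multiple of $y(t')-\Pi_0y(t')$.
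* The maximum at $0$ is degenerate, that is, $\langle v,h''(0)\rangle=1$. This requires $\kappa=\kappa_*$ and $v=h''(0)/\kappa$.

Conversely, (A15) shows that $0$ is a maximizer for each of these vectors of norm $\kappa_*^{-1/2}$, so each is non-regular. At least one exists, because $\mathcal K$ attains its maximum. Hence $r=\kappa_*^{-1/2}$.

**Part (iii).** Suppose that $\kappa<2/(1-R_1)$. For every critical perturbation, $0\in U$ is a nondegenerate maximizer and there is at least one other. The maximizers are finite in number because $L_v$ is analytic and nonconstant. So Lemma 4(a) applies to $\varphi=t^2$.

Suppose that $\kappa>2/(1-R_1)$. Then $\mathcal K(t)<\kappa$ for $t\ne0$. The only critical perturbation is $v_*=h''(0)/\kappa$, and its single maximizer is $0\in U$.

The vectors $h^{(j)}(0)=(i\omega)^jh_0$ are linearly independent, since a nonzero polynomial cannot vanish on a set of positive measure. We can therefore choose $a_*$ with $\langle a_*,y(t)\rangle=t^2+O(t^p)$. Then $\langle v_*,a_*\rangle=2/\kappa>0$, so Lemma 4(b) applies.

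In both cases Lemma 4 gives the stated asymptotics and sign, and hence the value of $A_{\rm sum}$. Lemma 1 and part (i) give $A_{\rm tr}$. ∎

## References

[1] M. Zanolin, S. Vitale and N. Makris, Phys. Rev. D **81**, 124048 (2010), arXiv:0912.0065.

[2] M. Vallisneri, Phys. Rev. D **77**, 042001 (2008).

[3] S. Vitale and M. Zanolin, Phys. Rev. D **82**, 124065 (2010).

[4] M. Amir and S. Ghosh, arXiv:2604.12725 (2026).

[5] D. M. Chibisov, Teor. Veroyatnost. i Primenen. **18**, 303 (1973).

[6] S. I. Gusev, Teor. Veroyatnost. i Primenen. **20**, 488 (1975); **21**, 16 (1976).

[7] M. V. Burnashev, Math. USSR-Sb. **33**, 159 (1977).

[8] O. Volkov, arXiv:2611.28165 (2026).

[9] I. M. Skovgaard, *Large deviation approximations for maximum likelihood estimators*, Preprint No. 9, Institute of Mathematical Statistics, University of Copenhagen (1981).

[10] A. Pázman, Kybernetika **20**, 209 (1984); Statistics **21**, 323 (1990).

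[11] P. Hougaard, Statist. Probab. Lett. **3**, 161 (1985).

[12] M. Vallisneri, Phys. Rev. Lett. **107**, 191104 (2011), arXiv:1108.1158.

[13] J. Taylor, A. Takemura and R. J. Adler, Ann. Probab. **33**, 1362 (2005).

[14] H. Federer, Trans. Amer. Math. Soc. **93**, 418 (1959).

[15] E. Aamari, J. Kim, F. Chazal, B. Michel, A. Rinaldo and L. Wasserman, Electron. J. Stat. **13**, 1359 (2019).

[16] A. Mallat *et al.*, arXiv:1405.4645 (2014).

[17] M. V. Berry and C. J. Howls, Proc. R. Soc. Lond. A **434**, 657 (1991).

[18] G. H. Hardy, *Divergent Series* (Oxford University Press, 1949).

[19] D. Sauzin, *Introduction to 1-summability and resurgence*, arXiv:1405.0356.

[20] J.-M. Azaïs and M. Wschebor, *Level Sets and Extrema of Random Processes and Fields* (Wiley, 2009), Chap. 6.

[21] D. Armentano, J.-M. Azaïs and J. R. León, arXiv:2304.07424, Proposition 2.1, Theorem 2.2 and Section 7.

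[22] C. Borell, Invent. Math. **30**, 207 (1975).

[23] V. I. Bogachev, *Gaussian Measures* (American Mathematical Society, 1998), Chap. 4.
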